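# Robust fitting by a nonlinear neural unit: convergence from a random start without independence

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperplane can be fitted robustly to data by a single neuron that learns with a nonlinear anti-Hebbian rule. Oja and Wang gave a condition under which a coordinate axis is a locally stable point of this rule when the inputs are independent. Many axes may satisfy the condition at the same time, so it does not tell which hyperplane is actually learned.

This question is answered here in high dimensions. Independence is replaced by a centering condition on the residual and a variance bound for quadratic forms of the signal. If a scalar inequality holds, the true normal attracts all but a polynomially small fraction of the unit sphere in time $O(\log n)$, even when many other stable points exist. For sigmoids, the inequality is also necessary, apart from cases of equality. The result extends to the on-line rule, which for white signals needs a number of samples nearly linear in the dimension $n$.

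# 1 Introduction

In total least squares fitting, the normal of the fitted hyperplane is the minor eigenvector of the data covariance matrix. Xu, Oja and Suen [16] and Oja [11] showed how a linear neuron can learn it. To resist outliers, Oja and Wang [12] used a nonlinear neuron. Their main theorem gives local asymptotic stability of the averaged learning equation for independent inputs.

Global results for such nonlinear criteria usually restrict the shape of the input densities. Benveniste, Goursat and Ruget [2], and later Palmer, Kreutz-Delgado and Makeig [13], excluded false optima in blind separation for independent, strongly sub- or super-Gaussian sources. For general densities, false attractors do occur [15].

In high dimensions, one can ask instead where a *typical* initial vector goes. Ben Arous, Gheissari and Jagannath [1] analyzed this when the criterion depends only on the overlap with the solution. Bruna, Pillaud-Vivien and Zweig [5] treated supervised neurons with spherically symmetric or nearly Gaussian inputs. A supervised problem with a bounded escape time, on the time scale of the averaged equation, is studied in [17]. The closest work is that of Gheissari and Jagannath [7]. For mixtures of laws with independent coordinates, they proved that on-line learning follows the Gaussian dynamics on bounded time intervals. They also showed that the neuron's linear output stays nearly Gaussian up to a small multiple of $\log n$.

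In this paper, the rule of [12] is followed all the way from a random start to its limit. This may take an arbitrarily large multiple of $\log n$. The inputs may be dependent, skewed or discrete, and they need not be white. The main step is to show that, near a typical weight vector, the non-Gaussian part of the learning rule is small together with its derivative.

That step builds on earlier work on random projections. Most projections are nearly normal, by Sudakov [14] and Diaconis and Freedman [6]. Hall and Li [8] and Leeb [9] proved corresponding results for conditional means and variances, and Lemma 2 below is a smoothed, quantitative relative of these. The condition on quadratic forms, and its use for bounding Hessians, come from Bobkov, Chistyakov and Götze [3].

Section 2 describes the input model. The convergence theorems are stated in Section 3 and applied to some nonlinearities. Section 4 gives two examples that delimit the results, and Section 5 concludes. The theorems are proved in the Appendix.

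# 2 The fitting problem and the input model

Let $x_k\in\mathbb R^n$ be zero-mean inputs and $y_k=w_k^Tx_k$. The learning rule of [12] is

$$w_{k+1}=w_k-\alpha\,[\,g(y_k)x_k-(g(y_k)y_k+1-w_k^Tw_k)w_k\,].\tag{1}$$

With $\mathbf g(w)=E\{g(w^Tx)x\}$ and $\mu(w)=w^T\mathbf g(w)+1-\|w\|^2$, the averaged equation is

$$dw/dt=F(w)=-\mathbf g(w)+\mu(w)w.\tag{2}$$

It leaves the unit sphere invariant. Theorem 1 of [12] states that, for independent inputs, the axis $e_i$ is asymptotically stable if

$$E\{g(x_i)x_i\}<1,\qquad E\{g(x_i)x_i\}<E\{g'(x_i)\}E\{x_j^2\}\quad(j\ne i).\tag{3}$$

The rule commutes with rotations, so we may call the unknown normal $e_1$. Write $x=(u,s)$ and $w=(m,v)$. Here the scalar $u$ is the residual, $s\in\mathbb R^{n-1}$ is the signal in the hyperplane, and $m$ is the overlap of $w$ with the normal. Put $\Sigma=E\{ss^T\}$. The following assumptions are made, with $g$, the law of $u$, and the positive constants $\lambda,\Lambda,\kappa$ independent of $n$.

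**(I)** The function $g$ is odd. It and its first four derivatives are continuous and bounded.

**(II)** The variance $\sigma^2=E\{u^2\}$ is finite, $E\{u\mid s\}=0$, and $E\{\varphi(u)s\}=0$ for every bounded odd $\varphi$.

**(III)** The eigenvalues of $\Sigma$ lie in $[\lambda,\Lambda]$, and $\operatorname{Var}(s^TSs)\le\kappa\|S\|_F^2$ for every symmetric matrix $S$.

Assumption (II) holds if $u$ and $s$ are independent. It also holds if the data are symmetric under reflection in the hyperplane, so the size of the residual may depend on the position of the point.

The variance bound in (III) holds for independent signal coordinates with bounded fourth moments, with $\kappa=\max(2\Lambda^2,\max_jE\{s_j^4\})$. It holds for every log-concave signal with $\kappa=8\Lambda^2$, because Letwin [10] proved $\operatorname{Var}(z^TSz)\le8\|S\|_F^2$ for isotropic log-concave $z$.

# 3 Neural learning from a random start

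## 3.1 A scalar condition

Let $Z$ be a standard normal variable independent of $x$. For $|m|\le1$ and $\ell>0$, put $y_{m,\ell}=mu+\sqrt{(1-m^2)\ell}\,Z$ and

$$A(m,\ell)=\frac{E\{u\,g(y_{m,\ell})\}}{m},\qquad B(m,\ell)=E\{g'(y_{m,\ell})\},\qquad H=\ell B-A.$$

With $A(0,\ell)=\sigma^2B(0,\ell)$, these functions are continuous and even in $m$. They do not involve the law of the signal.

By a *random start with overlap $m_0=0$* we mean a uniformly distributed unit vector. For $0<m_0<1$, the start is uniform among the unit vectors with $m=m_0$. The global condition is

$$B(m,\ell)>0,\quad H(m,\ell)>0\qquad\text{for } m_0\le m\le1,\ \ \lambda\le\ell\le\Lambda.\tag{4}$$

At $m=1$, this has the form of the second inequality in (3). At $m=0$, it requires $\sigma^2<\lambda$. The local condition is

$$E\{g'(u)ss^T\}-E\{g(u)u\}I\succeq c_0I\tag{5}$$

for a fixed $c_0>0$. If $u$ and $s$ are independent, (5) follows from (4).

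## 3.2 Convergence of the learning rule

Below, $c$ and $C$ denote positive constants independent of $n$.

*Theorem 1.* Assume (I)–(III) and (5), and consider eq. (2).

(a) For every $n$, the points $\pm e_1$ attract exponentially all unit vectors within distance $c$ of them. If $E\{g(u)u\}<1$, they are asymptotically stable in $\mathbb R^n$.

(b) Assume also (4). From a random start with overlap $m_0$, with probability at least $1-Cn^{-c}$,

$$\min_\pm\|w(t)\pm e_1\|\le n^Ce^{-ct}\qquad\text{for all }t\ge0.$$

(c) In (b), let $m_0=0$ and $\Sigma=\lambda I$. For fixed $0<\eta<1$, let $t_\eta$ be the first time at which $|m|\ge1-\eta$. Then, in probability as $n\to\infty$,

$$\frac{t_\eta}{\log n}\to\frac1{2(\lambda-\sigma^2)E\{g'(\sqrt\lambda Z)\}}.$$

The next result shows that the requirement $H>0$ cannot be weakened, except possibly in cases of equality.

*Theorem 2.* Assume (I)–(III), with $u$ independent of $s$ and $\Sigma=\lambda I$. Suppose $H(m_1,\lambda)<0$ for some $m_1\in(m_0,1)$. Start eq. (2) at random with overlap $m_0$. With probability tending to one, $|m(t)|<m_1$ for all $t\le n^{1/5}$. If $s$ is Gaussian, this holds for all $t$.

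Finally, convergence holds for the on-line rule itself.

*Theorem 3.* Make the assumptions of Theorem 1(b), and let $w^T\mathbf g(w)\le1-c_0$ for all unit vectors $w$. Run (1) on independent samples, from a random start with overlap $m_0$. Let $0<\alpha\le n^{-3/2}$; if $\Sigma=\lambda I$, it suffices that $0<\alpha\le1/(n\log^{10}n)$. For every sufficiently large constant $K$ and $N=\lfloor K\alpha^{-1}\log n\rfloor$, with probability tending to one,

$$\min_\pm\|w_N\pm e_1\|^2\le C(\alpha n\log^3n+1/n).$$

Thus $O(n\log^{11}n)$ samples suffice for white signals, and $O(n^{3/2}\log n)$ suffice in general. The extra assumption is a uniform version of the condition used in [12] to control the norm of the weights.

## 3.3 Choice of the nonlinearity

We check (4) in three cases, taking $u$ independent of $s$. A *sigmoid* is a function satisfying (I) whose derivative is positive and nonincreasing on $[0,\infty)$. Put $q=(1-m^2)\ell$ and $\psi(z)=E\{g(z+\sqrt qZ)\}$.

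1. Let $g$ be a sigmoid, and let $u$ be centered Gaussian with a random variance $V$, as in the usual models of impulsive noise. Then $A=E\{Vk(V)\}$ and $B=E\{k(V)\}$, where $k(V)=E_Z\{g'(\sqrt{m^2V+q}\,Z)\}$ is nonincreasing. Chebyshev's association inequality gives $A\le\sigma^2B$. Hence (4) holds with $m_0=0$ exactly when $\sigma^2<\lambda$.

2. Let $g$ be a sigmoid, and let $u$ be symmetric and unimodal. Then $u=RU$, with $U$ uniform on $[-1,1]$ and independent of $R\ge0$, and $E\{R^2\}=3\sigma^2$. The function $\psi'$ is positive, even and unimodal, so $k(R)=E_U\{\psi'(mRU)\}$ is nonincreasing. Integration by parts gives
$$A=\tfrac12E\{R^2(1-U^2)\psi'(mRU)\}\le\tfrac12E\{R^2k(R)\}\le\tfrac32\sigma^2B.$$
Hence $\lambda>\frac32\sigma^2$ suffices with $m_0=0$. The constant is sharp: for uniform $u$ and $g(y)=\tanh(\beta y)$, the ratio $A/B$ at $m=1$ tends to $\frac32\sigma^2$ as $\beta\to\infty$.

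3. Let $g(y)=ye^{-y^2/2}$ and $\lambda\ge1$. Suppose that $u=0$ with probability at least $0.9$, the remaining points being outliers. Now $\psi(z)=(1+q)^{-3/2}z\exp(-z^2/(2+2q))$. For $t\ge0$ we have $(1-t)e^{-t/2}\ge-0.45$ and $te^{-t/2}\le0.74$. Therefore, for $m\ge1/2$,
$$(1+q)^{3/2}B\ge0.855,\qquad(1+q)^{3/2}A\le0.074(1+q)/m^2\le0.6\,\ell.$$
So (4) holds with $m_0=1/2$. A start at $60^\circ$ from the normal works for every zero-mean outlier law of finite variance, however large that variance is.

# 4 Examples

## 4.1 Many stable points

Take independent inputs with $u\sim N(0,1/4)$, and let each $s_j$ equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $g(y)=\tanh(10y)$. Then $E\{g(s_j)s_j\}\le\frac12$ and $E\{g'(s_j)\}\ge5$, and all $2n$ points $\pm e_i$ satisfy (3).

Each of these points has an open basin, so convergence to $\pm e_1$ from almost every start is false. Nevertheless, by Theorem 1 and case 1 above, the $2n-2$ wrong solutions together attract only a fraction $O(n^{-c})$ of the sphere.

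## 4.2 Normal projections are not enough

Let $n=2k+1$, and let $z$ be standard normal in $\mathbb R^k$. Let $s$ be $(\sqrt2z,0)$ or $(0,\sqrt2z)$ with equal probabilities. Then $\Sigma=I$ and $\operatorname{Var}\|s\|^2=8k$, and most projections of $s$ are nearly normal. However, (III) fails for $S=\operatorname{diag}(I,-I)$.

Take $g=\tanh$ and an independent $u\sim N(0,\sigma^2)$ with $\sigma^2<1$, so that (4) and (5) hold with $m_0=0$. If $\sigma^2$ is close to one, then with probability tending to one, $m(t)^2\le n^{-1/4}$ for all $t$. This is proved in section A6. Thus the variance bound cannot be restricted to $S=I$.

# 5 Conclusions

The local stability theorem for the nonlinear anti-Hebbian neuron has been extended to convergence from a random start, for dependent inputs and for the on-line rule. The condition for success involves the signal only through the range of its eigenvalues. It also shows where outlier resistance comes from. For white signals, a sigmoidal neuron with a uniformly random start cannot improve on the linear threshold $\sigma^2<\lambda$ in logarithmic time. A fixed initial overlap, however, can overcome outliers of any variance.

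The global statements are asymptotic in $n$. They use a smooth bounded $g$ and fourth moments of the signal, which the local theorem of [12] does not assume.

# Appendix

For matrices, $\|\cdot\|$ is the operator norm. We choose coordinates in which $\Sigma$ is diagonal with nondecreasing entries. By (III), $E\{(v^Ts)^4\}\le C\|v\|^4$. By duality and Cauchy–Schwarz, every square-integrable random variable $\varphi$ satisfies

$$\|E\{\varphi s\}\|+\|E\{\varphi\,(ss^T-\Sigma)\}\|_F\le C\,(E\{\varphi^2\})^{1/2}.\tag{6}$$

On $\|w\|\le3$, the functions $\mathbf g$, $\mu$ and $F$ are bounded and Lipschitz with constant $C$.

Write $y=mu+v^Ts$ and define

$$a=\int_0^1E\{u^2g'(tmu+v^Ts)\}\,dt,\qquad b=E\{g'(y)\},$$

$$r_\psi(m,v)=E\{\psi(y)s\}-E\{\psi'(y)\}\Sigma v,\qquad r=r_g.$$

Since $E\{u\mid s\}=0$,

$$\mathbf g(w)=(am,\ b\Sigma v+r).\tag{7}$$

The remainder $r$ vanishes for a Gaussian signal independent of $u$.

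**A1. Local stability.** Let $F_v$ denote the last $n-1$ coordinates of $F$.

*Lemma 1.* Under (5), there is $\rho\in(0,1/2)$, independent of $n$, such that $v^TF_v(w)\le-c\|v\|^2$ whenever $\|v\|\le\rho$ and $\big||m|-1\big|\le\rho$.

*Proof.* Expand $g(y)$ around $mu$. The term $E\{g(mu)v^Ts\}$ is zero by (II). As $g'$ is even and Lipschitz,

$$E\{g(y)v^Ts\}=E\{g'(u)(v^Ts)^2\}+O(\rho\|v\|^2).$$

Also $\mu(w)=E\{g(u)u\}+O(\rho)$. Now apply (5). ∎

As in [12], the norm is governed by

$$w^TF(w)=(1-\|w\|^2)(\|w\|^2-w^T\mathbf g(w)).\tag{8}$$

If $E\{g(u)u\}<1$, the last factor is at least $c$ near $\pm e_1$. Together with Lemma 1, this proves Theorem 1(a).

**A2. The remainder at a Gaussian weight vector.** We use the following standard facts [4] about $v\sim N(0,Q)$ with $\|Q\|\le\varepsilon^2$. Expectation over $v$ is written $E_v$, and $\nabla$ is the Jacobian in $v$.

- Poincaré's inequality: $E_v\|f-E_vf\|^2\le E_v\|\nabla f\,Q^{1/2}\|_F^2$ for vector-valued $f$.
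- Concentration: $P(\|v\|>\sqrt{\operatorname{tr}Q}+\varepsilon t)\le e^{-t^2/2}$. Also, $P(\operatorname{dist}(v,\mathcal G)>\varepsilon t)\le e^{-t^2/2}$ whenever $P(v\in\mathcal G)\ge1/2$.

*Lemma 2.* Let $v\sim N(0,Q)$, with $\operatorname{tr}Q\le4$ and $\|Q\|\le\varepsilon^2\le1$. For every $m$,

$$E_v\|r_g\|^2+E_v\|r_{g''}\|^2\le C\varepsilon^2,\qquad E_v\|\nabla r\|\le C(\varepsilon^{1/2}+|m|).$$

The term $|m|$ can be omitted if $u$ and $s$ are independent.

*Proof.* We have $\|Q\|_F\le2\varepsilon$. By (III), $s^TQs$ therefore has standard deviation at most $C\varepsilon$ around its mean $\bar q=\operatorname{tr}Q\Sigma$.

Let $\psi=g$ or $g''$. Then

$$\nabla r_\psi=E\{\psi'(y)(ss^T-\Sigma)\}-\Sigma v\,E\{\psi''(y)s\}^T.\tag{9}$$

By (6), $\|\nabla r_\psi\|_F\le C(1+\|v\|)$. Poincaré's inequality gives $E_v\|r_\psi-E_vr_\psi\|^2\le C\varepsilon^2$.

Put $\chi(u,q)=E_Z\{\psi(mu+\sqrt qZ)\}$. This function is odd in $u$, and $|\partial_q\chi|\le\frac12\sup|\psi''|$. Gaussian integration by parts gives

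$$E_vr_\psi=E\{\chi(u,s^TQs)s\}-\Sigma Q\,E_vE\{\psi''(y)s\}.$$

By (II), $E\{\chi(u,\bar q)s\}=0$, so the first term is $O(\varepsilon)$ by (6). The second is $O(\varepsilon^2)$. This proves the first assertion.

By (6) and (9), $\|\nabla r(m,v)-\nabla r(0,v)\|\le C|m|(1+\|v\|)$. It remains to prove $E_v\|\nabla r\|\le C\varepsilon^{1/2}$ in two cases. If $m=0$, now let $\psi=g$. If $u$ and $s$ are independent, let $\psi(z)=E\{g(mu+z)\}$. In both cases, with derivatives of $\psi$ evaluated at $v^Ts$,

$$\nabla r=M-\Sigma v\,r_{g''}^T,\qquad M=E\{\psi'\,(ss^T-\Sigma)\}-E\{\psi'''\}\Sigma vv^T\Sigma.$$

The term $\Sigma v\,r_{g''}^T$ has expected norm $O(\varepsilon)$.

The first term of $E_vM$ is $E\{\chi_1(s^TQs)(ss^T-\Sigma)\}$, where $\chi_1(q)=E\{\psi'(\sqrt qZ)\}$ is Lipschitz. Subtracting $\chi_1(\bar q)$ and using (6) shows that it is $O(\varepsilon)$. The second term has norm at most $C\|Q\|$. Thus $\|E_vM\|\le C\varepsilon$.

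We next bound $\bar M=M-E_vM$. For a unit vector $\xi$, differentiation gives

$$\begin{aligned}\nabla(M\xi)={}&E\{\psi''\cdot(\xi^Ts)(ss^T-\Sigma)\}+(\xi^Tr_{g''})\Sigma\\&-\Sigma\xi\,E\{\psi''s\}^T-E\{\psi'''\}\Sigma v\xi^T\Sigma-(\xi^T\Sigma v)\Sigma v\,E\{\psi''''s\}^T.\end{aligned}$$

Every term except the second has Frobenius norm at most $C(1+\|v\|)^2$. Let $\partial_j$ be the derivative along the $j$th column of $Q^{1/2}$, and set $\Gamma=\sum_j(\partial_jM)^2$. Since $M$ is symmetric, $\xi^T\Gamma\xi=\|\nabla(M\xi)Q^{1/2}\|_F^2$. Hence

$$\|\Gamma\|\le C(1+\|v\|)^4\varepsilon^2+C\|r_{g''}\|^2.$$

Also $\|\bar M\|_F\le C(1+\|v\|)^2$. It follows that

$$E_v\{\|\Gamma\|(1+\|\bar M\|_F^2)\}\le C\varepsilon^2.$$

Indeed, on $\|v\|\le3$ this follows from the first assertion. The complement has probability at most $e^{-1/(2\varepsilon^2)}$, and the integrand is bounded by a fixed polynomial in $\|v\|$, so Cauchy–Schwarz applies.

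Poincaré's inequality for $M\xi$ gives $E_v\bar M^2\preceq E_v\Gamma$. Thus

$$\|E_v\bar M^2\|_F^2\le\|E_v\Gamma\|\;E_v\|\bar M\|_F^2\le C\varepsilon^2.$$

Applied to the matrix $\bar M^2$, the same inequality gives

$$E_v\|\bar M^2-E_v\bar M^2\|_F^2\le4E_v\operatorname{tr}(\bar M\Gamma\bar M)\le C\varepsilon^2.$$

Therefore $E_v\|\bar M\|^4\le E_v\|\bar M^2\|_F^2\le C\varepsilon^2$, as required. ∎

**A3. A uniform estimate.** From now on, $n$ is large. A random start can be represented with $v(0)=e^{\theta_0}\zeta$, where $\zeta\sim N(0,I/n)$ in $\mathbb R^{n-1}$ and $\theta_0$ is a random scalar. Except with probability $1/n$, we have $\|\zeta\|=1+o(1)$ and $e^{2\theta_0}=1-m_0^2+o(1)$. Define

$$\hat v=e^{\theta I-\tau\Sigma}\zeta,\qquad Q=n^{-1}e^{2\theta I-2\tau\Sigma},\qquad\varepsilon=n^{-1/2}e^{\theta-\lambda\tau}.$$

Call $(\theta,\tau)$ *admissible* if

$$|\theta|\le\log^2n,\qquad0\le\tau\le\log^2n,\qquad\operatorname{tr}Q\le4,\qquad1/n\le\varepsilon\le1/\log n.$$

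*Lemma 3.* With probability at least $1-1/n$, the following hold uniformly over admissible $(\theta,\tau)$, $|m|\le2$, and $v$ with $d=\|v-\hat v\|\le1/\log n$:

$$\|r(m,v)\|\le C(\varepsilon\log n+|m|d+d^2),\qquad\|v\|^2=\operatorname{tr}Q+o(1).\tag{10}$$

Moreover, $a$ and $b$ change by $o(1)$ when $v^Ts$ is replaced by $\sqrt{v^T\Sigma v}\,Z$. The term $|m|d$ can be omitted if $u$ and $s$ are independent.

*Proof.* First fix $(m,\theta,\tau)$, so that $\hat v\sim N(0,Q)$. Replace the weight $u^2$ in $a$ by $\min(u^2,L)$, where $L=\log\log n$. This changes $a$ and its Gaussian version by $o(1)$, uniformly. Now $a$ and $b$ both have the form $E\{\varphi(u,v^Ts)\}$, where the first two derivatives of $\varphi$ in its second argument are bounded by $CL$.

Let $\Delta(v)$ be the difference between such an expression and its Gaussian version. It is $CL$-Lipschitz on $\|v\|\le4$. The function $\chi(u,q)=E_Z\{\varphi(u,\sqrt qZ)\}$ is $CL$-Lipschitz in $q$.

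As a function of $\hat v$, the expression $E\{\varphi(u,\hat v^Ts)\}$ has mean $E\{\chi(u,s^TQs)\}$. By Poincaré's inequality, its standard deviation is at most $CL\varepsilon$. Its Gaussian version is $E\{\chi(u,\hat v^T\Sigma\hat v)\}$. Both $s^TQs$ and $\hat v^T\Sigma\hat v$ have mean $\operatorname{tr}Q\Sigma$ and standard deviation $O(\varepsilon)$. Hence $|\Delta(\hat v)|$ has mean at most $CL\varepsilon$.

Let $\mathcal G$ be the set of $v$ for which

$$\|r\|\le C\varepsilon,\quad\|\nabla r\|\le C(\varepsilon^{1/2}+|m|),\quad\big|\|v\|^2-\operatorname{tr}Q\big|\le C\varepsilon,$$

and both differences satisfy $|\Delta|\le CL\varepsilon$. By Lemma 2 and Markov's inequality, $P(\hat v\in\mathcal G)\ge1/2$ if $C$ is large. So $\operatorname{dist}(\hat v,\mathcal G)\le5\varepsilon\sqrt{\log n}$, except with probability $n^{-12}$.

By (6) and (9), $\nabla r$ is $C$-Lipschitz on $\|v\|\le4$. Let $d\le2/\log n$ and $D=d+5\varepsilon\sqrt{\log n}$. Taylor's formula at a nearest point of $\mathcal G$ gives

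$$\|r(m,v)\|\le C\big(\varepsilon+(\varepsilon^{1/2}+|m|)D+D^2\big).$$

This implies the first bound in (10). The other assertions follow from the Lipschitz bounds, since $L(\varepsilon+D)=o(1)$.

Finally, take a union bound over an $n^{-2}$-net of the parameter set, with at most $n^7$ points. Moving to the nearest net point changes $\hat v$, $\operatorname{tr}Q$, $\log\varepsilon$ and $r$ by $O(n^{-2})$, and $\Delta$ by $O(Ln^{-2})$. These changes are absorbed in the stated errors. ∎

**A4. The learning rule as a perturbed equation.** Put $T=K\log n$. For rule (1), let $w(t)=w_{\lfloor t/\alpha\rfloor}$ and $\Xi_k=(w_{k+1}-w_k)/\alpha-F(w_k)$. Then

$$w(t)=w(0)+\int_0^tF(w(t'))\,dt'+W(t),\tag{11}$$

$$W(t)=\alpha\sum_{k<\lfloor t/\alpha\rfloor}\Xi_k-(t-\alpha\lfloor t/\alpha\rfloor)F(w(t)).$$

Stop the process when $\|w\|$ first exceeds 2. Before that, the $\Xi_k$ are martingale differences whose coordinates have conditional variance at most $C$. For $W_j^*=\sup_{t\le T}|W_j(t)|$, Doob's inequality gives $E\{(W_j^*)^2\}\le C\alpha T$. Apply Markov's inequality to the partial sums of lengths $1,2,4,\dots$ and $n$. With probability tending to one,

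$$\sum_{j\le J}(W_j^*)^2\le\alpha J\log^3n\qquad\text{for all }J\le n.\tag{12}$$

In particular, $\omega=\sup_{t\le T}\|W(t)\|\le(\alpha n\log^3n)^{1/2}=o(1)$.

The path $\tilde w=w-W$ is continuous and satisfies $d\tilde w/dt=F(\tilde w)+O(\omega)$. Under the assumption of Theorem 3, the last factor of (8) is at least $c$ near the unit sphere. Hence $\|w(t)\|=1+O(\omega)$ on $[0,T]$, and the process is never stopped.

With probability tending to one, we also have

$$|m(0)|\ge\frac1{\sqrt n\log n},\qquad\sum_{j\le J}v_j(0)^2\ge\frac J{n\log n}\quad\text{for all }J\le n-1.\tag{13}$$

The second bound holds because the running means of squared independent normal variables have an almost surely positive infimum. From (12) and (13), $W_1^*=o(|m(0)|)$.

Eq. (2) is the case $W=0$ of (11). In that case, we need neither (12) nor (13), but only $|m(0)|\ge n^{-1/2-\gamma}$ for a small constant $\gamma>0$ chosen below. This fails with probability $O(n^{-\gamma})$.

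**A5. Proof of Theorem 1(b), (c) and Theorem 3.** We work on the events of sections A3 and A4. Evaluate $a,b,\mu,r$ along the path, and put

$$h=\mu-a,\qquad\theta(t)=\theta_0+\int_0^t\mu,\qquad\tau(t)=\int_0^tb,\qquad p(t)=|m(0)|\exp\int_0^th.$$

These define $\hat v(t)$, $Q(t)$, $\varepsilon(t)$ and $d(t)$. By (7), the drift of $m$ is $hm$, and the drift of $v$ is $(\mu I-b\Sigma)v-r$.

Suppose that Lemma 3 applies, $|m|\le1-\eta$ and $\varepsilon\le n^{-\gamma}$. Let $\ell=v^T\Sigma v/\|v\|^2\in[\lambda,\Lambda]$. Since $\mu=am^2+b\ell\|v\|^2+v^Tr+1-\|w\|^2$, we obtain

$$a=A(m,\ell)+o(1),\quad b=B(m,\ell)+o(1),\quad h=(1-m^2)H(m,\ell)+o(1).\tag{14}$$

Define a tolerance by $\delta=\log^{-3/2}n$ if $\Sigma=\lambda I$, and by $\delta(t)^2=\varepsilon(t)\log^7n$ otherwise. Fix $\eta\in(0,1)$ and let $t_*=\min(t_\eta,T)$. We claim that on $[0,t_*)$,

$$b>0,\qquad h>0,\qquad\varepsilon<n^{-\gamma},\qquad\operatorname{tr}Q<4,\qquad d<\delta.\tag{15}$$

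If $t_*>0$, this holds at time zero by (4) and (14), and hence for a short time. Suppose that it holds on $[0,t_1)$, where $0<t_1\le t_*$.

*Step 1: the overlap grows while $\varepsilon$ stays small.* Variation of constants gives

$$m(t)=W_1(t)+\frac{p(t)}{p(0)}\Big(m(0)+\int_0^t\frac{p(0)}{p(t')}\,h(t')W_1(t')\,dt'\Big).$$

As $h>0$, the integral is at most $W_1^*$ in absolute value. So $|m|=(1+o(1))p\ge m_0-o(1)$ on $[0,t_1]$.

On $[0,t_1)$ we have $\|v\|^2\ge\eta/2$, and thus $c\le\|\hat v\|\le2$. Also $\|\hat v\|\le2\sqrt n\,\varepsilon$, so $\varepsilon\ge cn^{-1/2}$. The parameters are therefore admissible, and (4) and (14) give $h\ge c$. Since $p\le2$, it follows that $\int_0^{t_1}p\le C$. For each fixed $\eta_0>0$, the time spent with $p>\eta_0$ is also bounded by a constant.

The derivative of $\log(\varepsilon/p)$ is $a-\lambda b$, which is bounded. If $m_0=0$, then $A(0,\ell)-\lambda B(0,\ell)=(\sigma^2-\lambda)B(0,\ell)<0$. For small $\eta_0$, the derivative is then at most $-c$ while $p\le\eta_0$. If $m_0>0$, choose $\eta_0<m_0$, so that $p>\eta_0$ throughout. In either case,

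$$\frac{\varepsilon(t)}{\varepsilon(t')}\le Ce^{-c(t-t')}\frac{p(t)}{p(t')}\qquad(0\le t'\le t\le t_1).\tag{16}$$

Taking $t'=0$ gives $\varepsilon(t)\le Cn^\gamma e^{-ct}$. Boundedness of $\mu$ and $b$ gives $\varepsilon(t)\le Cn^{-1/2}e^{Ct}$. These constants do not depend on $\gamma$ or $K$. Choose $\gamma=c/(6(c+C))$. Then $\min(e^{-ct},n^{-1/2}e^{Ct})\le n^{-3\gamma}$, and so $\varepsilon\le Cn^{-2\gamma}$ on $[0,t_1]$.

*Step 2: the sampling noise.* Let

$$P(t',t)=\exp\big[(\theta(t)-\theta(t'))I-(\tau(t)-\tau(t'))\Sigma\big],$$

$$X(t)=W_v(t)+\int_0^t(\mu I-b\Sigma)(t')\,P(t',t)W_v(t')\,dt',$$

where $W_v$ consists of the last $n-1$ coordinates of $W$. Because $b>0$, the diagonal entries of $P(t',t)$ are nonincreasing in their index.

By (12) and (13), the partial sums of the squared entries of $W_v(t')$ are at most $2\alpha n\log^4n$ times those of $v(0)$. Summation by parts gives

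$$\|P(t',t)W_v(t')\|^2\le2\alpha n\log^4n\,\|P(t',t)v(0)\|^2.$$

Apply Chebyshev's sum inequality, with weights $v_j(0)^2$, to the entries of $P(0,t')^2$ and $P(t',t)^2$. It gives

$$\|P(t',t)v(0)\|^2\le\|v(0)\|^2\,\|\hat v(t)\|^2/\|\hat v(t')\|^2\le C.$$

Thus $X_*=\sup_{t\le t_1}\|X(t)\|$ satisfies $X_*^2\le C\alpha n\log^6n$. By the bounds on $\alpha$ and by $\varepsilon\ge cn^{-1/2}$, we get $X_*=o(\delta)$ uniformly. For eq. (2), simply $X=0$.

*Step 3: the nonlinear error.* The vector $Y=v-\hat v-X$ satisfies

$$dY/dt=(\mu I-b\Sigma)Y-r,\qquad Y(0)=0.$$

By (10), almost everywhere,

$$\frac d{dt}\|Y\|\le(\mu-\lambda b+Cp)\|Y\|+C(\varepsilon\log n+pX_*+\delta^2).$$

Here $\mu-\lambda b$ is the derivative of $\log\varepsilon$, and $\int p\le C$. Therefore

$$\|Y(t)\|\le C\int_0^t\frac{\varepsilon(t)}{\varepsilon(t')}\big(\varepsilon(t')\log n+p(t')X_*+\delta(t')^2\big)\,dt'.$$

The first term contributes at most $C\varepsilon(t)\log^2n$. The second contributes at most $CX_*$, by (16). If $\Sigma\ne\lambda I$, the third contributes at most $C\varepsilon(t)\log^8n$. If $\Sigma=\lambda I$, then $\varepsilon(t)/\varepsilon(t')=\|\hat v(t)\|/\|\hat v(t')\|\le C$, and it contributes at most $C\log^{-2}n$. All these bounds are $o(\delta(t))$. Hence $d=o(\delta)$ on $[0,t_1]$.

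*Step 4: continuation.* The parameters are admissible at $t_1$ by continuity, so (10) gives $\operatorname{tr}Q(t_1)\le1+o(1)$. If $t_1<t_*$, then (4) and (14) give $b(t_1),h(t_1)\ge c$. All the inequalities in (15) thus hold at $t_1$, and by right-continuity they hold slightly beyond it. This proves the claim.

Since $n^{-1}e^{ct}\le p(t)\le2$ on $[0,t_*)$, we have $t_*\le C\log n$, with $C$ independent of $K$. For large $K$, therefore, $t_*=t_\eta$.

*Step 5: conclusion.* Take $\eta$ so small that $\sqrt{2\eta}<\rho/2$. At time $t_\eta$, the path $\tilde w=(\tilde m,\tilde v)$ lies in the region of Lemma 1. There $d\|\tilde v\|/dt\le-c\|\tilde v\|+C\omega$. Since also $\|\tilde w\|=1+O(\omega)$, the path stays in that region, and

$$\min_\pm\|w(t)\pm e_1\|\le Ce^{-c(t-t_\eta)}+C\omega.$$

For eq. (2), $\omega=0$ and this holds for all $t\ge t_\eta$. Theorem 1(b) follows, with small $n$ covered by enlarging $C$. Taking $t=T$ with $K$ large proves Theorem 3.

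For Theorem 1(c), note that Steps 1–4 hold for every fixed $\eta$, and that $\log p(0)/\log n\to-1/2$ in probability. While $p\le\eta_0$, (14) makes $h$ arbitrarily close to

$$H(0,\lambda)=(\lambda-\sigma^2)E\{g'(\sqrt\lambda Z)\},$$

provided that $\eta_0$ is small and $n$ is large. The remaining time is bounded for each $\eta_0$. Let $n\to\infty$ and then $\eta_0\to0$. ∎

**A6. Failure of convergence.**

*Proof of Theorem 2.* Here $\hat v=e^{\theta-\lambda\tau}\zeta$, so Lemma 3 can be used with the parameters $(\theta-\lambda\tau,0)$, whatever the sign of $b$. With probability tending to one, $|m(0)|<m_1$.

As long as $|m|\le m_1$ and $d\le n^{-1/4}$, we have $c\le\|\hat v\|\le1+o(1)$. The parameters are then admissible, and $\varepsilon$ is of order $n^{-1/2}$. Variation of constants and the independent case of (10) give

$$d(t)\le C\int_0^t\|r\|\,dt'\le Ct\,n^{-1/2}\log n.$$

For $t\le n^{1/5}$, this is $o(n^{-1/4})$, so the bound on $d$ cannot fail first. If $|m|$ reached $m_1$ from below, we would have $h\ge0$ at that time. This contradicts (14) and $H(m_1,\lambda)<0$.

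For Gaussian $s$, the equation $dm/dt=m(1-m^2)H(m,\lambda)$ is exact, and the level $m_1$ is never reached. ∎

*Proof for the example of Section 4.2.* Let $q_1,q_2$ be the squared norms of the two halves of $v$, labelled so that $D=\log(q_1/q_2)$ is initially positive. Put $\varphi(q)=E\{g'(\sqrt qZ)\}\le1$ and $\varphi_i=\varphi(\sigma^2m^2+2q_i)$. Gaussian integration by parts in (2) gives

$$\frac{dD}{dt}=2(\varphi_2-\varphi_1),\qquad\frac d{dt}\log\frac{m^2}{q_1}=2(1-\sigma^2)\varphi_1-\sigma^2(\varphi_2-\varphi_1).$$

For $g=\tanh$, the derivative $\varphi'$ is continuous and negative on $[0,2]$. Also $q_1-q_2=(1-m^2)\tanh(D/2)$. So, while $m^2\le1/2$, we have $\varphi_2-\varphi_1\ge c\min(D,1)$ with an absolute constant $c$. Choose $\sigma$ with $0<1-\sigma^2<\min(c/4,1/2)$.

With probability tending to one, initially $D\ge1/n$ and $m^2/q_1\le n^{-1/2}$. Then $D$ reaches 1 within time $(\log n)/(2c)$. During this time, $m^2/q_1$ grows by a factor of at most $n^{1/4}$. Afterwards, its logarithmic derivative is at most $2(1-\sigma^2)-c\sigma^2<0$. Hence $m^2$ never reaches $1/2$, and $m(t)^2\le n^{-1/4}$ for all $t$. ∎
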